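\documentclass{article}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bsquare}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bLambda}{\mathbf{\Lambda}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\title{A short proof of the ParceLiNGAM criteria\\ for exogenous and sink variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}
We study the identification of exogenous and sink variables in a linear non-Gaussian acyclic model with latent confounders.
Tashiro, Shimizu, Hyv\"arinen and Washio characterized both kinds of variables by independence between regressors and residuals, without assuming faithfulness.
Their two proofs are separate and proceed by explicit calculation and case analysis.
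In this paper, we derive both characterizations from one dimension count.
The idea is that each criterion asks whether a random variable is independent of its orthogonal complement, and that, up to scale, only an unconfounded external influence can be.
The proof computes no regression coefficient and inverts no matrix. It also applies unchanged to cyclic models.

\section{Introduction}

Non-Gaussianity makes the causal ordering of a linear acyclic model identifiable from observational data (Shimizu et al., 2006).
In this model, known as LiNGAM, an ordering can be learned one variable at a time by regressions and independence tests (Shimizu et al., 2011).
The ParceLiNGAM method of Tashiro et al.\ (2014) extends this approach to models with latent confounders.
Its main theoretical result is a pair of necessary and sufficient conditions, their Lemmas~1 and~2, for a variable to be an unconfounded exogenous variable or an unconfounded sink.

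These conditions hold for all values of the connection strengths, including values for which effects along different paths cancel.
This is what makes them delicate: the graph does not tell us which independent components are actually present in a variable or a residual.
In this paper, we give a proof in which cancellation never has to be examined.
We expand everything in the error terms of the structural equations, whose components can be read directly from the graph.
Like the original proof, ours has one outside ingredient, the classical Darmois--Skitovitch (D-S) theorem.

Section~\ref{sec:background} recalls the model and earlier work.
Section~\ref{sec:main} states the two criteria and the principle behind both.
Section~\ref{sec:comparison} compares the argument with the original one, and Section~\ref{sec:conc} concludes.
Complete proofs are in the appendix.

\section{Background: LiNGAM with latent confounders}\label{sec:background}

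In the latent variable LiNGAM of Hoyer et al.\ (2008), the observed variables $x_1,\dots,x_d$ satisfy
\begin{equation}\label{eq:model}
\bfx=\B\bfx+\bLambda\bm{f}+\bm{e}.
\end{equation}
Here $x_j$ is a parent of $x_i$ when $b_{ij}\neq0$. The resulting graph is acyclic, so in particular $b_{ii}=0$.
We refer to the external influences $e_1,\dots,e_d$ and the latent confounders $f_1,\dots,f_q$ together as the {\it sources}.
They are mutually independent and non-Gaussian, with zero means and finite positive variances.
Every confounder has two or more children, that is, every column of $\bLambda=[\lambda_{ih}]$ has at least two non-zero entries.
We call $x_i$ {\it unconfounded} if $\lambda_{ih}=0$ for all $h$.
Tashiro et al.\ (2014) also assume that the $e_i$ are continuous and that $\bLambda$ has full column rank. We need neither assumption.

Without confounders, the criterion for exogenous variables is Lemma~1 of Shimizu et al.\ (2011), and the search for sinks follows Mooij et al.\ (2009).
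Entner and Hoyer (2011) treated pairs of variables in the presence of confounders.
Tashiro et al.\ (2012) obtained the two criteria under faithfulness, which Tashiro et al.\ (2014) then removed.
Wang and Drton (2023) quote the criteria in their analysis of ParceLiNGAM, and Maeda and Shimizu (2020) prove related tests by expanding residuals case by case.
We know of no earlier proof of the full criteria that is shorter than the original.

Two ideas that we use are already in the literature.
The first is to read independence, through the D-S theorem, as the absence of a common source. This is standard, and Dai et al.\ (2022) express it in terms of linear subspaces.
The second is that an unconfounded external influence forms a one-dimensional independent component of the observed vector.
Dai et al.\ (2024) use this fact, also for cyclic models, together with the uniqueness theorem for independent subspace analysis (Theis, 2006).
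Lemma~\ref{lem:main} below is a one-dimensional uniqueness statement of that kind. We prove it directly, and from pairwise independence only.

\section{A common principle for the two criteria}\label{sec:main}

In this section, we state the results of Tashiro et al.\ (2014) and then a lemma that contains both.
All regressions are least squares regressions in the population.

\subsection{Identification of unconfounded exogenous and sink variables}

We begin with exogenous variables.

\begin{lem}[Tashiro et al., 2014]\label{lem:root}
In model (\ref{eq:model}), let $r_i^{(j)}$ be the residual from the regression of $x_i$ on $x_j$.
Then $x_j$ is unconfounded and has no observed parent if and only if $x_j$ and $r_i^{(j)}$ are independent for each $i\neq j$.
\end{lem}

The second criterion concerns sinks. Write $\bfx_{(-j)}=(x_i)_{i\neq j}$.

\begin{lem}[Tashiro et al., 2014]\label{lem:sink}
In model (\ref{eq:model}), let $r_j^{(-j)}$ be the residual from the regression of $x_j$ on $\bfx_{(-j)}$.
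Then $x_j$ is unconfounded and has no child if and only if $r_j^{(-j)}$ and $\bfx_{(-j)}$ are independent.
\end{lem}

\subsection{Variables that are independent of their orthogonal complement}

The sources are uncorrelated and have positive variances, so a linear combination of them has unique coefficients.
We say that it {\it contains} a source if the coefficient of that source is non-zero.
The error term of the $i$-th equation can be written in two ways:
\begin{equation}\label{eq:u}
u_i\;:=\;x_i-\sum_{l\neq i}b_{il}x_l\;=\;e_i+\sum_h\lambda_{ih}f_h .
\end{equation}
Thus $x_i$ is unconfounded exactly when $u_i=e_i$.
The second expression gives two properties.
\begin{itemize}
\item[(P1)] The coefficient of $e_i$ in $\sum_l c_lu_l$ is $c_i$.
\item[(P2)] For any $k$, every source other than $e_k$ is contained in some $u_i$ with $i\neq k$. For a confounder, this holds because it has two children.
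\end{itemize}

Let $V=\spn\{x_1,\dots,x_d\}$.
By (P1), the $u_i$ are $d$ linearly independent elements of $V$. Hence the $u_i$ form a basis of $V$, and so do the $x_i$.
Covariance is an inner product on $V$. We write $y^\perp$ for the orthogonal complement of $y$ in $V$, and put
\[
H_k=\spn\{u_i: i\neq k\}.
\]

\begin{lem}\label{lem:main}
Let $y\in V$ be non-zero, and let $z_1,\dots,z_{d-1}$ span $y^\perp$.
Then $y$ is independent of each $z_i$ if and only if $y$ is a multiple of $u_k$ for some unconfounded $x_k$.
In that case $y^\perp=H_k$, and $y$ is independent of the whole vector $(z_1,\dots,z_{d-1})$.
\end{lem}

Taking $y=x_j$ gives Lemma~\ref{lem:root}: the condition says that $x_j$ is unconfounded and the $j$-th {\it row} of $\B$ is zero.
Taking $y=r_j^{(-j)}$ gives Lemma~\ref{lem:sink}: it says that $x_j$ is unconfounded and the $j$-th {\it column} of $\B$ is zero.
The appendix proves all three lemmas.

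\section{Comparison with the original proofs}\label{sec:comparison}

The original proof of Lemma~\ref{lem:root} first finds a parent that is correlated with $x_j$, and then treats observed and latent parents separately.
For a latent parent, it passes to a model with two observed variables and checks six cases, according to which coefficients and covariances vanish.
The original proof of Lemma~\ref{lem:sink} partitions $(\I-\B)^{-1}$, applies the block inversion formula and expands the residual in the sources.
It then makes a further case analysis, with a separate argument for cancelling paths.
Here one application of the D-S theorem and a dimension count replace all of these steps.

A small example shows what is being avoided. Let
\[
x_1=f_1+e_1,\qquad x_2=f_1+e_2,\qquad x_3=-x_2+f_1+e_3 .
\]
Then $x_3=e_3-e_2$ is independent of $x_1$, although both are children of $f_1$.
A reduction to two variables must therefore choose the second child with care.
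In contrast, $u_3=f_1+e_3$ contains $f_1$ whatever $\B$ is, and this is all that (P2) needs.

The proof also gives two small extensions.
First, in Lemma~\ref{lem:sink} it is enough that $r_j^{(-j)}$ be independent of each $x_i$ $(i\neq j)$ separately. This is the condition that the ParceLiNGAM algorithm tests.
Second, no causal ordering is used. Both criteria therefore hold for every $\B$ with zero diagonal and $\I-\B$ invertible, even if the graph has cycles.

\section{Conclusions}\label{sec:conc}

We proved both identification criteria of ParceLiNGAM, in both directions and without faithfulness, from one lemma on orthogonal complements.
The two criteria turn out to be the row and column versions of the same fact.
Like the original statements, ours concern the population distribution and do not address errors of the independence tests in finite samples.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
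\small
\item Dai, H., Ng, I., Zheng, Y., Gao, Z., \& Zhang, K. (2024). Local causal discovery with linear non-Gaussian cyclic models. {\it AISTATS}. arXiv:2403.14843.
\item Dai, H., Spirtes, P., \& Zhang, K. (2022). Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. {\it NeurIPS}. arXiv:2210.11021.
\item Darmois, G. (1953). Analyse g\'en\'erale des liaisons stochastiques. {\it Review of the International Statistical Institute, 21}, 2--8.
\item Entner, D., \& Hoyer, P. O. (2011). Discovering unconfounded causal relationships using linear non-Gaussian models. In {\it New Frontiers in Artificial Intelligence (JSAI-isAI 2010 Workshops)}. Springer.
\item Forr\'e, P. (2026). Foundations of independent component analysis. arXiv:2608.13229.
\item Hoyer, P. O., Shimizu, S., Kerminen, A., \& Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. {\it International Journal of Approximate Reasoning, 49}, 362--378.
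\item Kagan, A. M., Linnik, Yu. V., \& Rao, C. R. (1973). {\it Characterization Problems in Mathematical Statistics}. Wiley.
\item Lukacs, E. (1970). {\it Characteristic Functions} (2nd ed.). Griffin.
\item Maeda, T. N., \& Shimizu, S. (2020). Causal discovery of linear non-Gaussian acyclic models in the presence of latent confounders. arXiv:2001.04197.
\item Mooij, J., Janzing, D., Peters, J., \& Sch\"olkopf, B. (2009). Regression by dependence minimization and its application to causal inference in additive noise models. {\it ICML}.
\item Shimizu, S., Hoyer, P. O., Hyv\"arinen, A., \& Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. {\it JMLR, 7}, 2003--2030.
\item Shimizu, S., Inazumi, T., Sogawa, Y., Hyv\"arinen, A., Kawahara, Y., Washio, T., Hoyer, P. O., \& Bollen, K. (2011). DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. {\it JMLR, 12}, 1225--1248.
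\item Skitovitch, V. P. (1953). On a property of the normal distribution. {\it Doklady Akademii Nauk SSSR, 89}, 217--219.
\item Tashiro, T., Shimizu, S., Hyv\"arinen, A., \& Washio, T. (2012). Estimation of causal orders in a linear non-Gaussian acyclic model: A method robust against latent confounders. {\it ICANN}. arXiv:1204.1795.
\item Tashiro, T., Shimizu, S., Hyv\"arinen, A., \& Washio, T. (2014). ParceLiNGAM: A causal ordering method robust against latent confounders. {\it Neural Computation, 26}, 57--83. arXiv:1303.7410.
\item Theis, F. J. (2006). Towards a general independent subspace analysis. {\it NIPS}.
\item Wang, Y. S., \& Drton, M. (2023). Causal discovery with unobserved confounding and non-Gaussian data. {\it JMLR, 24}. arXiv:2007.11131.
\end{list}

\section*{Appendix}

We use the following theorem of Darmois (1953) and Skitovitch (1953).

\begin{thm}[D-S theorem]\label{thm:ds}
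Let $s_1,\dots,s_n$ be independent random variables.
If $y_1=\sum_i\alpha_is_i$ and $y_2=\sum_i\beta_is_i$ are independent, then $s_i$ is Gaussian whenever $\alpha_i\beta_i\neq0$.
\end{thm}

Since no source is Gaussian, two independent elements of $V$ contain no common source.

\subsubsection*{Proof of Lemma~\ref{lem:main}}

i) Suppose that $y$ is independent of each $z_i$.
By the D-S theorem, $y$ shares no source with any $z_i$, and hence none with any element of their span $y^\perp$.
By (P1), the non-zero variable $y$ contains some $e_k$.
Then no element of $y^\perp$ contains $e_k$, so $y^\perp\subseteq H_k$ by (P1).
Both spaces have dimension $d-1$, so $y^\perp=H_k$.
Thus $y$ shares no source with any $u_i$ $(i\neq k)$, and (P2) leaves only $y=ce_k$ with $c\neq0$.
Now (P1) gives $y=cu_k$. Hence $u_k=e_k$, that is, $x_k$ is unconfounded.

ii) Conversely, suppose that $y=cu_k=ce_k$.
No $u_i$ with $i\neq k$ contains $e_k$, so $y$ is independent of the vector $(u_i)_{i\neq k}$.
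Hence $H_k\subseteq y^\perp$, with equality by dimension.
The $z_i$ are therefore functions of $(u_i)_{i\neq k}$, and $y$ is independent of $(z_1,\dots,z_{d-1})$.
\hfill\bsquare

\subsubsection*{Proof of Lemma~\ref{lem:root}}

The residuals $r_i^{(j)}$ $(i\neq j)$ are the orthogonal projections of the $x_i$ onto $x_j^\perp$, so they span $x_j^\perp$.
By Lemma~\ref{lem:main}, $x_j$ is independent of each of them if and only if $x_j$ is a multiple of
\[
u_k=x_k-\sum_{l\neq k}b_{kl}x_l
\]
for some unconfounded $x_k$.
Since $x_1,\dots,x_d$ is a basis, $x_j$ is a multiple of $u_k$ exactly when $k=j$ and $b_{jl}=0$ for all $l\neq j$.
\hfill\bsquare

\subsubsection*{Proof of Lemma~\ref{lem:sink}}

Since $x_1,\dots,x_d$ is a basis, $y=r_j^{(-j)}$ is non-zero and $y^\perp=\spn\{x_i:i\neq j\}$.
This complement determines $y$ up to scale.
By Lemma~\ref{lem:main}, $y$ is therefore independent of the $x_i$ $(i\neq j)$, separately or jointly, if and only if
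\[
\spn\{u_i:i\neq k\}=\spn\{x_i:i\neq j\}
\]
for some unconfounded $x_k$.
The two sides have the same dimension, so they are equal exactly when $x_j$ has coefficient zero in every $u_i$ with $i\neq k$.
By Eq.~(\ref{eq:u}), this coefficient is $1$ for $i=j$ and $-b_{ij}$ otherwise.
So equality holds exactly when $k=j$ and $b_{ij}=0$ for all $i\neq j$.
\hfill\bsquare

\subsubsection*{The classical proof of Theorem~\ref{thm:ds}}

The new proof is now complete.
Tashiro et al.\ (2014) quote the D-S theorem, and a reader who accepts it may stop here.
For reference, we recall its proof for variables with zero means and positive variances, the only case used above.
Nothing in this part is new. It is the finite difference method followed by the arguments for the theorems of Marcinkiewicz and Cram\'er (see Kagan et al., 1973; Forr\'e, 2026).

Suppose that $\alpha_1\beta_1\neq0$, and rescale $y_1,y_2$ so that $\alpha_1=\beta_1=1$.
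Put $w=\sum_{i:\alpha_i=\beta_i}\alpha_is_i$.
Let $\psi_s$ denote the logarithm of the characteristic function of a variable $s$, which is defined and continuous near zero.
For small $t$ and $v$, independence gives
\[
\psi_w(t+v)=\psi_{y_1}(t)+\psi_{y_2}(v)-\sum_{i:\alpha_i\neq\beta_i}\psi_{s_i}(\alpha_it+\beta_iv).
\]
Let $m$ be the number of terms on the right. Each depends only on a form $\alpha t+\beta v$ with $\alpha\neq\beta$.
Shifting $(t,v)$ by $h(\beta,-\alpha)/(\beta-\alpha)$ fixes this form and adds $h$ to $t+v$.
Taking differences along these $m$ shifts shows that the $m$-th difference of $\psi_w$ with step $h$ vanishes near zero, for all small $h$.
Being continuous, $\psi_w$ is a polynomial near zero.

A characteristic function that agrees with an entire function near zero is given by its defining integral on the whole complex plane (Lukacs, 1970, Chapter~7).
Hence $E\exp(\zeta w)=\exp P(\zeta)$ for all $\zeta\in\mathbb{C}$, where $P$ is a real polynomial of some degree $p\geq1$.
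Jensen's inequality gives $P\geq0$ on $\mathbb{R}$, so its leading coefficient is positive.
Also $\re P(\zeta)\leq P(\re\zeta)$, because $|E\exp(\zeta w)|\leq E\exp(w\re\zeta)$.
Letting $\zeta\to\infty$ along $\arg\zeta=2\pi/p$ gives $1\leq\cos^p(2\pi/p)$, so $p\leq2$.

Finally, let $M(\zeta)=E\exp(\zeta s_1)$. For real $\zeta$,
\[
M(\zeta)\,E\exp\{\zeta(w-s_1)\}=\exp P(\zeta),
\]
and both factors are at least $1$ by Jensen's inequality.
Both are therefore finite on $\mathbb{R}$ and extend to entire functions satisfying the same identity.
Thus $M$ has no zeros, and $|M(\zeta)|\leq M(\re\zeta)\leq\exp P(\re\zeta)$.
By Hadamard's factorization theorem, a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two.
Hence $s_1$ is Gaussian.
\hfill\bsquare

\end{document}
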